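# Phantom subgroups in fused mixtures of Gaussian graphical models: a sharp threshold for the fusion exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized fusion estimates the number $K_0$ of subgroups by fitting too many Gaussian graphical models and pulling their parameters together. We ask where the surplus components end up. With a bounded fusion penalty the objective has no global maximizer, so we penalize the $q$th powers of the pairwise distances, $0<q<1$. We assume fixed numbers of true and fitted components, separated and well-conditioned true networks on $p$ nodes with $O(s)$ edges, and $(s+p)\log n/n\to0$. The tuning parameters lie in an explicit range, which also limits how fast the distances between subgroups may grow. With probability tending to one, a global maximizer then exists, and all its surplus components coincide at an approximate Fermat–Weber point of the true parameters. If

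$$q<q^*(K_0)=\frac{2\log\{K_0/(K_0-1)\}}{\log\{2K_0/(K_0-1)\}},$$

every global maximizer has exactly $K_0$ subgroups. If $q>q^*(K_0)$ and the true subgroups are nearly equidistant, every global maximizer has exactly $K_0+1$, one of them a phantom of vanishing weight. Square-root fusion therefore counts four subgroups correctly but can fail with five. In both regimes the true parameters are recovered at the rate $\sqrt{(s+p)\log n/n}$.

**KEYWORDS** Fermat–Weber point, Gaussian graphical model, global maximizer, number of subgroups, penalized fusion

## 1 | INTRODUCTION

Patients who share a diagnosis often fall into subgroups that differ in how their molecular or imaging features depend on one another. A mixture of Gaussian graphical models (GGMs) gives each subgroup its own network. Ren *et al.* (2021) proposed learning the number of subgroups together with the networks. They fit $K>K_0$ components, penalize all pairwise distances between component parameters, and count the distinct estimates. Their fusion penalty ignores the mixture weights. A component of negligible weight is thus nearly invisible to the likelihood, yet it is attracted by every other component. The count is correct only if such a component joins a real subgroup instead of settling between several.

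Earlier work does not decide which of these happens. Danaher *et al.* (2014) fuse networks with known memberships, while Gao *et al.* (2016) and Hao *et al.* (2018) treat mixtures with a given number of components. The theory of Ren *et al.* (2021) concerns a local maximum, and they leave global behavior open. The closest global result is that of Manole and Khalili (2021), who build on Chen and Khalili (2008) and fuse consecutive components after sorting. They require a compact parameter space of fixed dimension, a barrier against small weights, and second-order strong identifiability. The last condition fails for Gaussians with unknown means and covariances (Ho and Nguyen, 2016).

Other related studies use different methods. Rousseau and Mengersen (2011) determine when a posterior empties the surplus components. Gassiat and Naulet (2026) estimate the order of Gaussian location mixtures at minimax rates by a spectral method. In location science, minimizing a sum of powers of distances is the generalized Weber problem (Cooper, 1968; Chen, 1984). For powers below one, each given point is a local minimum. We need to know when one of them must be a *global* minimum, and we have not found the answer in that literature.

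In this article we locate the surplus components at every global maximizer, under the conditions of Section 2.2. This reduces consistency of the count to the geometric question above, which we solve with a sharp exponent. Below that exponent we obtain, to our knowledge, the first order consistency theorem for global maximizers of a fusion-penalized likelihood with unknown means, unknown covariances and growing dimension. It needs no compactness constraint, weight barrier or strong identifiability. Above the exponent we exhibit a failure that persists throughout our tuning range, even with a logarithmic weight barrier of fixed strength.

## 2 | METHODS

Write $\phi_\Upsilon$ for the Gaussian density on $\mathbb R^p$ with parameter $\Upsilon=(\mu,\Theta)$, where $\mu$ is the mean and $\Theta$ the precision matrix. Parameters carry the Euclidean norm $\|\Upsilon\|^2=\|\mu\|_2^2+\|\Theta\|_F^2$. We observe independent $x_1,\dots,x_n$ with density

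$$f^*=\sum_{l=1}^{K_0}\pi_l^*\phi_{\Upsilon_l^*},\qquad \Upsilon_l^*=(\mu_l^*,\Theta_l^*).$$

Each $\Theta_l^*$ has at most $s$ nonzero off-diagonal entries. Let $b$ and $D$ be the smallest and largest distances between two true parameters. The dimension and the true parameters may depend on $n$.

### 2.1 | Penalized estimation

For $\Omega_k=(\mu_k,\Theta_k)$, $k\le K$, and a probability vector $\pi$, put $f=\sum_k\pi_k\phi_{\Omega_k}$ and $\ell=n^{-1}\sum_i\log f(x_i)$. Let $\rho(t,\lambda)=\int_0^t(\lambda-v/a)_+\,dv$, with $a>1$, be the minimax concave penalty (MCP; Zhang, 2010). We study

$$\mathcal L(\Omega,\pi)=\ell-\mathcal P_1-\mathcal P_2-\lambda_3\mathcal E+\frac{\gamma}{n}\sum_{k}\log\pi_k,\tag{1}$$

where

$$\mathcal P_1=\sum_{k,j}\rho(|\mu_{kj}|,\lambda_1),\qquad \mathcal P_2=\sum_k\sum_{i\ne j}\rho(|\theta_{kij}|,\lambda_2),\qquad \mathcal E=\sum_{k<k'}\|\Omega_k-\Omega_{k'}\|^q .$$

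The maximization runs over all weights, all means and all positive definite precision matrices. The estimate $\widehat K_0$ is the number of distinct $\widehat\Omega_k$.

For $\gamma=0$ the last term of (1) is absent. The objective is then that of Ren *et al.* (2021), with the bridge function $t^q$ (Frank and Friedman, 1993) in the fusion term. Taking $\gamma>0$ adds the weight barrier used by Manole and Khalili (2021).

#### 2.1.1 | Rationale

Set $\mu_1=x_1$ and $\Theta_1=tI$, and fix the other components and positive weights. As $t\to\infty$, the log-likelihood grows like $(p/2n)\log t$ while the sparsity penalties stay constant. The supremum is therefore infinite for any fusion function of order $o(\log t)$, including the MCP. The usual remedies constrain or penalize the covariances themselves (Hathaway, 1985; Chen and Tan, 2009). With the bridge function, fusion alone will suffice.

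The price is that distant components keep attracting one another. A weightless component at $y$ pays approximately $\lambda_3F(y)$, where

$$F(y)=\sum_{l=1}^{K_0}\|y-\Upsilon_l^*\|^q .$$

We call the minimizers of $F$ Fermat–Weber points, and write $F_{\min}=\min F$ and $d(y)=\min_l\|y-\Upsilon_l^*\|$.

### 2.2 | Statistical properties

Put $u=\sqrt{\log n/n}$ and $\epsilon=u\sqrt{s+p}$.

**Condition 1.** The quantities $2\le K_0<K$, $q\in(0,1)$, $a>1$ and $\gamma\ge0$ are fixed, and $\epsilon\to0$. For a constant $M\ge1$, we have $\pi_l^*\ge1/M$, $\|\mu_l^*\|_\infty\le M$ and $b\ge1/M$, and the eigenvalues of each $\Theta_l^*$ lie in $[1/M,M]$.

**Condition 2.** $0\le\lambda_1=O(u)$ and $\lambda_2=Au$, where $A$ is a sufficiently large constant depending on $K$, $M$ and $q$. Moreover $\epsilon^{2-q}=o(\lambda_3)$, $\lambda_3=O(\epsilon)$ and $\lambda_3D^q\to0$.

**Condition 3.** $\epsilon^2D^{2-q}=o(\lambda_3)$.

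The subgroups may overlap heavily, and the number of parameters may far exceed $n$. If $D$ is bounded, the choice $\lambda_3\asymp\epsilon$ meets every requirement on $\lambda_3$.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, and that either $q<q^*(K_0)$ or Condition 3 holds. There are constants $c,C>0$ and a sequence $\eta_n\to0$ such that, with probability tending to one, (1) attains its supremum and every global maximizer satisfies the following after relabeling.*

1. *(Rate of convergence) $\max_{l\le K_0}\|\widehat\Omega_l-\Upsilon_l^*\|\le C\epsilon$.*
2. *(Collapse of the surplus) The components $\widehat\Omega_{K_0+1},\dots,\widehat\Omega_K$ share one value $\widehat y$, and $F(\widehat y)\le F_{\min}+\eta_n$.*
3. *(Dichotomy) Either $\widehat y=\widehat\Omega_l$ for some $l\le K_0$, so that $\widehat K_0=K_0$, or $d(\widehat y)\ge c$, so that $\widehat K_0=K_0+1$. In both cases the total weight at each $\widehat\Omega_l$, $l\le K_0$, is within $C\epsilon$ of $\pi_l^*$. In the second case the total weight at $\widehat y$ is at most $C\epsilon$.*

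In the second case we call $\widehat y$ a *phantom subgroup*. There is at most one, whatever the fixed value of $K$. The next result determines when it can occur. It is purely geometric, and $F$ and $d$ are defined from the given points.

**Proposition 1.** *Let $v_1,\dots,v_m$, $m\ge2$, be points in a Euclidean space of any dimension, and put $\kappa=2^{q/(2-q)}$.*

1. *If $0<q\le q^*(m)$, then for every $y$,*
$$F(y)\ge\min_lF(v_l)+c_{q,m}\,d(y)^q,\qquad c_{q,m}=\frac{2-q}{2+q}\{m-(m-1)\kappa\}.$$
*The constant $c_{q,m}$ is positive for $q<q^*(m)$ and zero at $q^*(m)$.*
2. *If $q>q^*(m)$ and the points form a regular simplex, its centroid is the unique minimizer of $F$.*

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

1. *(Consistency) If $q<q^*(K_0)$, then with probability tending to one every global maximizer has $\widehat K_0=K_0$.*
2. *(Phantom) Let $q>q^*(K_0)$, which is equivalent to $\beta:=\sqrt2\,(1-1/K_0)^{1/q-1/2}>1$. If Condition 3 holds and $\limsup D/b<\beta$, then with probability tending to one every global maximizer has $\widehat K_0=K_0+1$. If also $D/b\to1$, then*
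$$\Big\|\widehat y-\frac1{K_0}\sum_l\Upsilon_l^*\Big\|=o_p(D).$$

The phantom cannot be dismissed as a label attached to weight zero. For $\gamma>0$ its weight is necessarily positive. For $\gamma=0$ we have the following.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold with $p$ and $f^*$ fixed, $\gamma=0$, $\lambda_1=\lambda_2$ and $\lambda_3=o(n^{-1/2})$. Suppose that $F$ has a unique minimizer $y^*$, which is not a true parameter. Then $\widehat y\to y^*$ in probability. The probability that every global maximizer gives the phantom positive weight has limit inferior at least $1/2$.*

All proofs are in the Supporting Information.

### 2.3 | Tuning parameter selection

The critical exponent decreases to zero like $2/(K_0\log2)$.

| $K_0$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $q^*(K_0)$ | 1 | 0.738 | 0.587 | 0.487 | 0.417 | 0.264 |

No single exponent works for all $K_0$. However, $q=2/K$ is subcritical for every $2\le K_0<K$, because then $\kappa=2^{1/(K-1)}\le K/(K-1)<K_0/(K_0-1)$. A safe exponent can thus be chosen from the upper bound $K$ alone.

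## 3 | EXAMPLES

Take $p=4$ and $q=1/2$, with tuning as in Condition 2. Give each subgroup mean zero and a precision matrix with unit diagonal and one edge of value $0.4$, using a different edge for each subgroup. These parameters form a regular simplex. With four subgroups, the count is consistent. With five, the estimator reports six subgroups with probability tending to one, for any fixed $K\ge6$. The sixth network contains all five edges, with values tending to $0.08$, although every true network has only one.

Nearly regular simplices also arise naturally in high dimensions. Suppose that each subgroup modifies a common network by independent, identically distributed, bounded perturbations on a growing common set of edges. The law of large numbers gives $D/b\to1$. Whenever Conditions 1–3 hold, $q^*(K_0)$ is then the threshold for that particular model, as well as for the worst case.

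## 4 | DISCUSSION

Bridge fusion makes the global maximization well posed, but its long-range attraction can create a subgroup that blends the true networks. Under our conditions, $q^*(K_0)$ separates the exponents for which this never happens from those for which it can. Theorem 1 also supplies a repair above the threshold: discarding fitted subgroups of total weight below $t_n$, where $\epsilon\ll t_n\ll1$, restores the correct count.

The phantom is established for bridge fusion, and it does not contradict the local theory of Ren *et al.* (2021). Their theorem also addresses growing $K_0$ and exact edge selection, which we do not treat. Our rate has $\log n$ where theirs has $\log p$, so the two agree when $p$ grows polynomially. We do not determine the count at the boundary $q=q^*(K_0)$. Finally, our results describe global maximizers and give no guarantee that an algorithm finds one.

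## SUPPORTING INFORMATION

Constants $c,C$ do not depend on $n$ or $p$, and $n$ is large. Condition 1 gives $p=o(n/\log n)$. We write $z$ for a generic point of $\mathbb R^p$ and $\mathbb P_n$ for the sample average. Put $\ell^*=\mathbb P_n\log f^*$ and $h^2=\int(\sqrt f-\sqrt{f^*})^2$, so that $\|f-f^*\|_1\le2h$.

### S1 | Proof of Proposition 1

We first show that for $0<q\le1$, $r\ge1$ and $|\alpha|\le1$,

$$(r^2+2r\alpha+1)^{q/2}-r^q-\frac q2r^{q-1}\alpha\le\Big(1-\frac q2\Big)(\kappa-1).\tag{S1}$$

Put $w=(r^2+2r\alpha+1)^{1/2}/r\le1+1/r$ and $g(w)=w^q-1-\frac q4(w^2-1)$. The left side equals $r^qg(w)+\frac q4r^{q-2}$. The function $g$ increases up to $w_0=2^{1/(2-q)}\le2$ and then decreases. So the left side is at most

$$\psi(r)=r^qg\big(\min\{w_0,1+1/r\}\big)+\frac q4r^{q-2}.$$

Since $w_0^q=\kappa$ and $w_0^2=2\kappa$, the value $\psi(1)$ is the right side of (S1). It remains to show that $\psi$ is nonincreasing. Let $r_0=1/(w_0-1)$.

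On $[1,w_0]$ we have $-g''\le q(3-2q)/2\le(2-q)/2$. Together with $g(1)=0=g'(w_0)$, this gives $g(w_0)\le(2-q)/(4r_0^2)$. Hence, for $1\le r<r_0$,

$$\psi'(r)=qr^{q-3}\{g(w_0)r^2-(2-q)/4\}\le0 .$$

For $r>r_0$ we have $\psi(r)=(r+1)^q-r^q-\frac q2r^{q-1}$ and $(1+1/r)^{2-q}\le2$. Therefore

$$\psi'(r)=q(1-q)\Big\{\tfrac12r^{q-2}-\int_r^{r+1}t^{q-2}dt\Big\}\le0 .$$

This proves (S1).

*Part 1.* The inequality $q\le q^*(m)$ is equivalent to $\kappa\le m/(m-1)$, with the same equality case, and it implies $q\le1$. Thus $c=c_{q,m}$ lies in $[0,1)$. The function $G=F-c\,d^q$ is continuous and coercive, and it equals $F$ at each $v_l$. It suffices to show that some $v_l$ minimizes $G$.

Suppose that $G$ has a minimizer outside $\{v_l\}$. After translating, scaling and relabeling, it is $0$, and $1=\|v_1\|\le r_j:=\|v_j\|$ for all $j$. Put $\alpha_j=-\langle v_j,v_1\rangle/r_j$. For small $t>0$ we have $d(-tv_1)\ge1-t$, so minimality gives

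$$F(-tv_1)-F(0)\ge c\{(1-t)^q-1\}.$$

Dividing by $t$ and letting $t\downarrow0$ yields $\sum_{j\ge2}r_j^{q-1}\alpha_j\le1+c$. Now $\|v_j-v_1\|^2=r_j^2+2r_j\alpha_j+1$. Summing (S1) over $j\ge2$,

$$G(v_1)-G(0)\le\frac q2(1+c)+(m-1)\Big(1-\frac q2\Big)(\kappa-1)-1+c=0 .$$

So $v_1$ is also a minimizer.

*Part 2.* Take side length one. The circumradius is $R=\{(m-1)/(2m)\}^{1/2}$, and $q^*=q^*(m)$ solves $mR^{q^*}=m-1$. By Part 1, $\sum_l\|y-v_l\|^{q^*}\ge mR^{q^*}$ for all $y$. The power mean inequality then gives $F(y)\ge mR^q$, with equality exactly when all $m$ distances equal $R$. For the centroid $\bar v$ we have $\sum_l\|y-v_l\|^2=mR^2+m\|y-\bar v\|^2$. Equality therefore holds exactly at $y=\bar v$. ∎

### S2 | Separating Gaussian components

Let $\Upsilon=(\mu,\Theta)$ have spectrum in $[1/(2M),2M]$. We use two standard facts, with constants depending only on $M$.

**(G1)** The explicit Hellinger affinity of two Gaussians gives, for any Gaussian parameter $\Upsilon'$ at distance $t$ from $\Upsilon$,
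$$c\min(1,t^2)\le\|\phi_{\Upsilon'}-\phi_\Upsilon\|_1\le Ct.$$

**(G2)** The derivative of $\log\phi_\Upsilon$ in the direction $V=(v,W)$ is
$$S_V(z)=v^\top\Theta(z-\mu)-\tfrac12\{(z-\mu)^\top W(z-\mu)-\operatorname{tr}(W\Theta^{-1})\}.$$
Under $\phi_\Upsilon$ it has mean zero, variance of order $\|V\|^2$, and subexponential norm at most $C\|V\|$. For $\|V\|\le c$, the *tilt* $\phi^V=\phi_\Upsilon e^{S_V}/\mathrm Ee^{S_V}$ therefore satisfies
$$0\le\log \mathrm Ee^{S_V}\le C\|V\|^2,\qquad\|\phi^V-(1+S_V)\phi_\Upsilon\|_1\le C\|V\|^2 .$$
The tilt is Gaussian, with precision $\Theta+W$ and mean $\mu+(\Theta+W)^{-1}\Theta v$. So every $\Upsilon'$ near $\Upsilon$ corresponds to a tilt with $\|V\|\asymp\|\Upsilon'-\Upsilon\|$.

We also need an inverse bound that is both linear and free of the dimension. Liu and Moitra (2021) and Bakshi *et al.* (2021) give dimension-free bounds of Hölder type, and Nguyen *et al.* (2026) give sharp bounds in fixed dimension. Eliminating components by differential operators, as we do below, is used by Liu and Moitra. The zero count is the classical Rolle argument (Khovanskii, 1991).

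**Lemma 1.** *Given $m$ and $\eta>0$, there is $c>0$, independent of $p$, with the following property. If $\phi_0,\dots,\phi_m$ are Gaussian densities with $\|\phi_k-\phi_0\|_1\ge\eta$ for $k\ge1$, and $P_0,\dots,P_m$ are polynomials of degree at most two, then*
$$\Big\|\sum_{k=0}^mP_k\phi_k\Big\|_1\ge c\Big(\int P_0^2\phi_0\Big)^{1/2}.$$

*Proof.* We start in one variable. Let $\mathcal T(m,\nu)$ consist of the functions $U=P_0+\sum_{k=1}^mP_ke^{L_k}$ on $[0,2\pi]$, where the $P_k$ and $L_k$ are real trigonometric polynomials of degree at most $\nu$. If $P_m\ne0$, put

$$\mathcal DU=P_mU'-(P_m'+P_mL_m')U=P_m^2e^{L_m}\Big(\frac{U}{P_me^{L_m}}\Big)'.$$

The last exponential cancels, so $\mathcal DU\in\mathcal T(m-1,3\nu)$. If $\mathcal DU\equiv0$, then $U$ is a constant multiple of $P_me^{L_m}$. Rolle's theorem and induction on $m$ now bound the number of zeros of any nonzero $U$ in terms of $m$ and $\nu$.

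Apply this to $U'\in\mathcal T(m,2\nu)$. It shows that $U$ has a bounded number of monotone pieces, so $\int_{\{|U|\le t\}}|U'|\le Ct$ for all $t>0$. Consequently, if a sequence in $\mathcal T(m,\nu)$ tends to zero in measure, so do its derivatives.

*Claim.* If $U\to0$ in measure along a sequence in $\mathcal T(m,\nu)$, and all $\|L_k'\|_\infty$ stay bounded away from zero, then $\|P_0\|_\infty\to0$.

We use induction on $m$, for all $\nu$ at once. The case $m=0$ is clear. Suppose the claim fails for $m$. Passing to a subsequence and dividing by $\|P_0\|_\infty$, we may assume $P_0\to P\ne0$. By the induction hypothesis we may assume $P_m\ne0$. Along a further subsequence,

$$P_m/\|P_m\|_\infty\to R\ne0,\qquad L_m'/\|L_m'\|_\infty\to S\ne0,\qquad1/\|L_m'\|_\infty\to\sigma<\infty .$$

The functions $\mathcal DU/(\|P_m\|_\infty\|L_m'\|_\infty)$ tend to zero in measure and involve only $L_1,\dots,L_{m-1}$. Their polynomial part converges to $\sigma(RP'-R'P)-RSP$. Since $S$ is nonzero with mean zero, its degree is at least one. Hence $RSP$ has strictly larger degree than $RP'-R'P$, and the limit is nonzero. This contradicts the induction hypothesis and proves the claim.

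In particular, $\int|U|\ge c(m,\nu,\tau)>0$ whenever $\|P_0\|_\infty$ and all $\|L_k'\|_\infty$ are at least $\tau$.

Return to $\mathbb R^p$. By affine invariance and scaling, take $\phi_0$ standard and $\int P_0^2\phi_0=1$. Let $L_k=\log(\phi_k/\phi_0)$. By (G2), its variance under $\phi_0$ is at least $c(\eta)$. Carbery and Wright (2001) show that a nonzero polynomial $Q$ of degree at most two in standard Gaussian variables satisfies $\Pr\{|Q|\le t(\mathrm EQ^2)^{1/2}\}\le Ct^{1/2}$, with $C$ absolute.

Let $Y,Z$ be independent standard Gaussian vectors. For some $\tau=\tau(m,\eta)>0$, with probability at least $1/2$,

$$|P_0(Y)|\ge\tau\quad\text{and}\quad|L_k(Y)-L_k(Z)|\ge2\tau\ \text{ for all }k\ge1.$$

On this event the one-variable bound applies to $U(t)=\sum_{k\ge0}P_k(X_t)e^{L_k(X_t)}$, where $X_t=Y\cos t+Z\sin t$. Each $X_t$ is standard Gaussian, so $\mathrm E\int|U|=2\pi\|\sum_kP_k\phi_k\|_1$. The lemma follows. ∎

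### S3 | A uniform likelihood bound

Under Condition 1, the following hold with probability tending to one.

**(E1)** All observations lie in $\mathcal X=[-\log n,\log n]^p$, and $\max_j\mathbb P_nz_j^4\le C$ and $\ell^*\ge-n$.

**(E2)** For a constant $w>0$, every slab $\{z:|v^\top z-t|\le w\}$ with $\|v\|_2=1$ contains at most $n/(2K)$ observations.

The three parts of (E1) follow from Gaussian tails, Chebyshev's inequality and Markov's inequality, using $p=o(n)$. For (E2), each slab has probability at most $Cw$. Empirical and true probabilities of half-spaces differ uniformly by $O_p(\sqrt{p/n})$ (Vershynin, 2018, Theorem 8.3.23).

Put $N(\Omega)=\sum_k\sum_{i<j}\min(1,|\theta_{kij}|/u)$ and $B=3/q$. The next proof adapts the coding argument of Barron and Cover (1991) and the randomized covers of Barron *et al.* (2008).

**Lemma 2.** *Under Condition 1 there is $C_1=C_1(K,M,q)$ such that, with probability tending to one,*
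$$\ell-\ell^*\le-h^2+C_1u^2\{p+N(\Omega)\}$$
*for all $(\Omega,\pi)$ with $\max_k\|\Theta_k\|_{\rm op}\le n^B$.*

*Proof.* Work on (E1), and let $Q_k=\log(\pi_k\phi_{\Omega_k})$. If $Q_k<-n^2$ throughout $\mathcal X$, replace it by the constant $-n^2$ and set $I_k=\emptyset$.

Otherwise $Q_k(z_0)\ge-n^2$ for some $z_0\in\mathcal X$. Since $\sup Q_k\le n^2$, we get $\|\nabla Q_k(z_0)\|_2\le2n^{1+B/2}$. All coefficients of the quadratic $Q_k$ are then bounded by $n^{B+2}$. In this case set $I_k=\{(i,j):i<j,\ |\theta_{kij}|<u\}$.

Write $Q_k=R_k-\sum_{I_k}\theta_{kij}z_iz_j$. Round the coefficients of $R_k$ to multiples of $n^{-5}$, obtaining $\bar R_k$ with $|\bar R_k-R_k|\le n^{-2}$ on $\mathcal X$. The function

$$\bar g=1_{\mathcal X}\sum_k\exp\Big(\bar R_k-\sum_{I_k}\theta_{kij}z_iz_j\Big)$$

satisfies $\mathbb P_n\log\bar g\ge\ell-n^{-2}$ and $\int\sqrt{\bar gf^*}\le1-h^2/2+1/n$.

For $(i,j)\in I_k$, independently let $\xi_{kij}=\operatorname{sign}\theta_{kij}$ with probability $|\theta_{kij}|/u$, and $\xi_{kij}=0$ otherwise. Define

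$$g_\xi=1_{\mathcal X}\sum_ke^{\bar R_k}\prod_{I_k}(1-u\xi_{kij}z_iz_j).$$

On $\mathcal X$ we have $u|z_iz_j|\le1/2$. For $|t|\le1/2$ we have $e^{-t-t^2}\le1-t\le e^{-t}$. These bounds, the convexity of log-sum-exp and (E1) give

$$\mathrm E_\xi g_\xi\le\bar g,\qquad \mathrm E_\xi\mathbb P_n\log g_\xi\ge\mathbb P_n\log\bar g-Cu^2N(\Omega).\tag{S2}$$

Each $g_\xi$ is specified by a list of $J\ge1$ items. An item records a component, a monomial, and either a rounded coefficient or a nonzero sign. There are at most $n^{B+10}$ possible items, and $\mathrm E_\xi J\le K(2p+1)+N(\Omega)$.

For the function $g$ given by a fixed list of length $J$, apply Markov's inequality to $\prod_i\{g(x_i)/f^*(x_i)\}^{1/2}$. Except with probability $n^{-(B+11)J}$,

$$\mathbb P_n\log g-\ell^*\le2\log\int\sqrt{gf^*}+2(B+11)Ju^2 .$$

The exceptional probabilities sum over all lists to at most $\sum_{J\ge1}n^{-J}\to0$. Take $g=g_\xi$ and average over $\xi$. Jensen's inequality and (S2) complete the proof. ∎

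### S4 | Proof of Theorem 1

We work on the event where (E1), (E2) and Lemma 2 hold. The rest of the argument is deterministic.

Projection onto the convex hull of the true parameters reduces all distances to them, so any minimizer $y^*$ of $F$ lies in that hull. Its precision matrix is thus positive definite, with at most $K_0s$ nonzero off-diagonal entries. Consider the true components with weights $(1-1/n)\pi_l^*$, together with $K-K_0$ copies of $y^*$ sharing weight $1/n$ equally. The fusion sum of this configuration is

$$\mathcal E^*=\sum_{l<l'}\|\Upsilon_l^*-\Upsilon_{l'}^*\|^q+(K-K_0)F_{\min}\le CD^q .$$

For a suitable constant $C_0$, the configuration belongs to

$$\mathcal A=\{(\Omega,\pi):\mathcal L\ge\ell^*-\lambda_3\mathcal E^*-C_0\epsilon^2\}.$$

So $\mathcal A$ is nonempty. The bounds in Steps 1–4 hold uniformly on $\mathcal A$.

**Step 1: fusion prevents degeneracy.** Let $\Lambda=\max_k\|\Theta_k\|_{\rm op}$ and $T=\max_{k,k'}\|\Omega_k-\Omega_{k'}\|$. Each $\Theta_k$ has a unit eigenvector $v_k$ with eigenvalue at least $\Lambda-T$. By (E2), at least half of the observations satisfy $|v_k^\top(x_i-\mu_k)|>w$ for all $k$. Thus

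$$\mathcal L\le\frac p2\log\Lambda-\frac{w^2}4(\Lambda-T)_+-\lambda_3T^q .$$

One of $T$ and $\Lambda-T$ is at least $\Lambda/2$, and $\lambda_3\ge1/n$. For $\Lambda\ge2$ this gives $\mathcal L\le n\log\Lambda-(\Lambda/2)^q/n$. Since $\mathcal L\ge-n-1$ on $\mathcal A$, we conclude that $\Lambda\le n^B$.

**Step 2: locating the components.** For $A\ge1$ we have $\mathcal P_2\ge Au^2N(\Omega)$. If also $A\ge2C_1$, Lemma 2 gives

$$h^2+\tfrac12\mathcal P_2+\lambda_3(\mathcal E-\mathcal E^*)\le C\epsilon^2.\tag{S3}$$

Because $\lambda_3\mathcal E^*\to0$, we have $h\to0$. Apply Lemma 1 to $f^*-f$, with constant polynomials and $\phi_0=\phi_{\Upsilon_l^*}$. Together with (G1), it shows that every true parameter has a fitted parameter within $o(1)$. Relabel so that

$$r:=\max_{l\le K_0}\|\Omega_l-\Upsilon_l^*\|\to0.$$

Let $y=\Omega_K$, and let $\delta_0$ be the diameter of $\{\Omega_k:k>K_0\}$. Since $|t^q-t'^q|\le|t-t'|^q$,

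$$\mathcal E-\mathcal E^*\ge\sum_{k>K_0}\{F(\Omega_k)-F_{\min}\}+\delta_0^q-Cr^q .$$

As $\epsilon^2/\lambda_3\to0$, (S3) implies $\delta_0\to0$ and $F(y)-F_{\min}\to0$.

**Step 3: rate and existence.** Fix a small constant $c_1\le1/(4M)$. We distinguish two cases.

- In Case I, $d(y)<c_1$. Say the nearest true parameter is $\Upsilon_1^*$, and put $\mathcal C=\{1,K_0+1,\dots,K\}$.
- In Case II, $d(y)\ge c_1$. Put $\mathcal C=\{K_0+1,\dots,K\}$.

Treat $\mathcal C$ as one cluster, of diameter $\delta$, and every other index as a singleton cluster. Distances between clusters are bounded away from zero, and $t^q$ is Lipschitz on that range. For $l\le K_0$, let $\bar\pi_l$ be the total weight of the cluster containing $l$. Put $e=r+\max_l|\bar\pi_l-\pi_l^*|$.

In Case I, replacing the surplus components by $\Omega_1$ changes $f$ by at most $C\delta$ in $L^1$. By (G2), there are directions with $\|V_l\|\asymp\|\Omega_l-\Upsilon_l^*\|$ such that

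$$\Big\|\sum_{l\le K_0}(\bar\pi_l-\pi_l^*+\bar\pi_lS_{V_l})\phi_{\Upsilon_l^*}\Big\|_1\le2h+C\delta+Cr^2 .$$

By Lemma 1, the left side is at least $c\max_l(|\bar\pi_l-\pi_l^*|+\bar\pi_l\|V_l\|)$. This is at least $ce$, because $\pi_l^*\ge1/M$ and $r\to0$. Hence $e\le C(h+\delta)$. Using $F(\Upsilon_1^*)\ge F_{\min}$,

$$\mathcal E-\mathcal E^*\ge\delta^q-C(r+\delta)\ge\tfrac12\delta^q-Ch .$$

The last inequality holds for small $c_1$, since $\delta\le c_1+o(1)$, $q<1$, and the constants in this case do not depend on $c_1$.

In Case II, the surplus densities are separated from all the true ones by (G1). We keep them as additional terms in Lemma 1, and the same expansion gives $e\le Ch$. Therefore

$$\mathcal E-\mathcal E^*\ge\delta^q+F(y)-F_{\min}-Ch .$$

In either case, substitute into (S3) and use $C\lambda_3h\le h^2/2+C'\epsilon^2$. This gives $h^2+\mathcal P_2+\lambda_3\delta^q\le C\epsilon^2$. By Condition 2 and the definition of $\mathcal A$,

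$$\delta=o(\epsilon),\qquad e\le C\epsilon,\qquad\mathcal P_2\le C\epsilon^2,\qquad\ell\ge\ell^*-C\epsilon^2.\tag{S4}$$

In Case II we also obtain $F(y)-F_{\min}\le C\epsilon^2/\lambda_3$.

If $q<q^*(K_0)$, then Proposition 1 and Step 2 exclude Case II. Otherwise Condition 3 holds. In Case II, let $t$ be the distance from $y$ to the convex hull of the true parameters. Projecting $y$ onto the hull reduces each squared distance by at least $t^2$, to a value at most $D^2$. By concavity,

$$F(y)-F_{\min}\ge(D^2+t^2)^{q/2}-D^q\ge cD^{q-2}\min(t^2,1).$$

So $t\to0$ by Condition 3.

In all cases, every fitted parameter is within $o(1)$ of the hull, and every $\Theta_k$ has spectrum in $[1/(2M),2M]$. Thus $\mathcal A$ lies in a compact subset of the parameter space. Since $\mathcal L$ is upper semicontinuous, its supremum is attained.

**Step 4: a derivative bound.** Let $V=(V_1,\dots,V_K)$ be a direction whose matrix parts have at most $J$ nonzero entries above the diagonal in total, where $u\sqrt J\le c$. We claim that

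$$|\partial_V\ell|\le(C\epsilon+C_2u\sqrt J)\|V\|,\tag{S5}$$

with $C_2$ depending only on $K$, $M$ and $q$.

Take $\|V\|=1$. Tilt component $k$ by $tV_k$ as in (G2), and let $\ell_t$ be the resulting log-likelihood. Jensen's inequality with the posterior weights $\pi_k\phi_{\Omega_k}/f$ gives

$$\ell_t\ge\ell+t\,\partial_V\ell-C_3t^2,$$

where $C_3$ depends only on $M$. Tilting increases $N$ by at most $J$. Lemma 2 and (S4) therefore give $\ell_t\le\ell+C\epsilon^2+C_1u^2J$. Choosing $t=\pm(\epsilon+u\sqrt J)$ proves (S5).

**Step 5: the cluster is sparse.** From now on, $(\Omega,\pi)$ is a global maximizer. For $i<j$ put $m_{ij}=\max_{k\in\mathcal C}|\theta_{kij}|$. By (S4), at most $C(s+p)$ pairs have $m_{ij}>a\lambda_2/2$.

Take any $J$ pairs with $0<m_{ij}\le a\lambda_2/2$, where $u\sqrt{KJ}\le c$. For $k\in\mathcal C$, move these entries and their symmetric counterparts with velocity $-\theta_{kij}/m_{ij}$. This direction has norm at most $\sqrt{2KJ}$.

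Along this path, $\mathcal P_2$ decreases at rate at least $\lambda_2J$, and no distance within $\mathcal C$ increases. The other fusion terms change at rate at most $C\lambda_3\sqrt J$. Optimality and (S5) give

$$AuJ\le C\epsilon\sqrt J+2KC_2uJ .$$

For $A\ge4KC_2$, this forces $J\le C'(s+p)$ for a constant $C'$. If there were more than $C'(s+p)$ such pairs, we could choose $J=\lfloor C'(s+p)\rfloor+1$, which is admissible because $\epsilon\to0$. That is a contradiction. Hence the matrices in $\mathcal C$ are jointly supported on $O(s+p)$ positions.

**Step 6: exact fusion.** Suppose $\delta>0$. Move each $\Omega_k$, $k\in\mathcal C$, with velocity $\Omega_K-\Omega_k$. At time $t$ the distances within $\mathcal C$ are multiplied by $1-t$. Their penalty thus decreases at rate at least $q\lambda_3\delta^q$.

By Step 5 and the Cauchy–Schwarz inequality, the remaining penalties change at rate at most

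$$C(\lambda_1\sqrt p+\lambda_2\sqrt{s+p}+\lambda_3)\delta\le C\epsilon\delta .$$

By (S5), the same bound holds for $\ell$. Optimality now requires $q\lambda_3\delta^q\le C\epsilon\delta$. With (S4), this gives $\lambda_3\le C\epsilon^{2-q}$, contradicting Condition 2.

Therefore $\delta=0$. Step 2 and (S4) give all the assertions, with Cases I and II as the two alternatives. ∎

### S5 | Proof of Theorem 2

Part 1 holds because Case II was excluded in Step 3 when $q<q^*(K_0)$.

For Part 2, write $m=K_0$ and let $\bar\Upsilon$ be the average of the true parameters. Then

$$\sum_l\|\Upsilon_l^*-\bar\Upsilon\|^2=\frac1m\sum_{l<l'}\|\Upsilon_l^*-\Upsilon_{l'}^*\|^2\le\frac{m-1}2D^2.$$

By concavity,

$$F_{\min}\le F(\bar\Upsilon)\le m\Big(\frac{m-1}{2m}\Big)^{q/2}D^q=(m-1)(D/\beta)^q .$$

On the other hand, $F(\Upsilon_l^*)\ge(m-1)b^q$ for every $l$. Since $\limsup D/b<\beta$ and $b\ge1/M$, the gap $\min_lF(\Upsilon_l^*)-F_{\min}$ stays bounded away from zero. The first alternative of Theorem 1 would make this gap tend to zero. So the second alternative holds.

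Now let $D/b\to1$. Center the true parameters and $\widehat y$ at $\bar\Upsilon$, divide by $D$, and embed these $m+1$ points isometrically in $\mathbb R^m$. They remain bounded, because $F(\widehat y)\le F(\bar\Upsilon)+\eta_n$. Any subsequential limit consists of a regular simplex and a point whose $F$-value is at most that of the centroid. By Proposition 1, that point is the centroid. ∎

### S6 | Proof of Theorem 3

Condition 3 is automatic because $D$ is fixed. By Theorem 1, $\widehat y\to y^*$ in probability, and the second alternative holds with probability tending to one. We work on the event that some global maximizer gives the phantom weight zero.

Let $\vartheta$ collect the free weights and the parameters of the first $K_0$ components, with mixture density $f_\vartheta$. Then $\widehat\vartheta\to\vartheta^*$. By Lemma 1, the Fisher information at $\vartheta^*$ is nonsingular.

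Compare the maximizer with the point obtained by replacing $\widehat\vartheta$ by $\vartheta^*$. The sparsity penalties do not increase, because the nonzero true entries and their estimates lie in the flat part of the MCP. The fusion sum is smooth in $\vartheta$ near $\vartheta^*$. Thus

$$\ell(\widehat\vartheta)\ge\ell^*-C\lambda_3\|\widehat\vartheta-\vartheta^*\|.$$

A quadratic expansion gives $\widehat\vartheta-\vartheta^*=O_p(n^{-1/2})$, and hence $\nabla\ell(\widehat\vartheta)=O_p(n^{-1/2})=o_p(\lambda_2)$.

Penalized coordinates whose true value is zero are therefore estimated as zero with probability tending to one. Otherwise an MCP derivative of size $\{1-o_p(1)\}\lambda_2$ would violate stationarity. The remaining coordinates solve their score equations up to $O(\lambda_3)=o(n^{-1/2})$. If $S$ and $I$ denote their score and information, their estimation error is

$$I^{-1}\mathbb P_nS+o_p(n^{-1/2}).\tag{S6}$$

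Put $g_{y,\vartheta}=\phi_y/f_\vartheta-1$ and $g=g_{y^*,\vartheta^*}$. Moving weight to the phantom changes no penalty, so optimality requires

$$\mathbb P_ng_{\widehat y,\widehat\vartheta}\le0.\tag{S7}$$

Write $y^*=\sum_l\alpha_l\Upsilon_l^*$ as a convex combination. Near $\vartheta^*$ we have $f_\vartheta\ge c\prod_l\phi_{\Omega_l}^{\alpha_l}$. At $(y^*,\vartheta^*)$, the quadratic terms in $\log(\phi_y/\prod_l\phi_{\Omega_l}^{\alpha_l})$ cancel. Hence, in a small neighborhood, $g_{y,\vartheta}$ and its parameter derivatives are bounded by $C\exp\{\|z\|_2^2/(16M)\}$. This bound is square integrable under $f^*$.

A bounded parametric class with a square-integrable Lipschitz constant is Donsker (van der Vaart, 1998, Example 19.7). Also $\int g_{y,\vartheta^*}f^*=0$ for every $y$. Asymptotic equicontinuity, an expansion of the mean in $\vartheta$, and (S6) now give

$$\mathbb P_ng_{\widehat y,\widehat\vartheta}=\mathbb P_n\tilde g+o_p(n^{-1/2}),\qquad\tilde g=g-\mathrm E(gS^\top)I^{-1}S .$$

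The function $\tilde g$ has mean zero. It is not identically zero, since otherwise $\phi_{y^*}$ would be a combination of the true component densities with quadratic coefficients, contrary to Lemma 1. So $\sqrt n\,\mathbb P_n\tilde g$ has a nondegenerate centered normal limit. By (S7), the event that some global maximizer gives the phantom weight zero has probability at most $1/2+o(1)$. ∎
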